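\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage[left=2.5cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remi}{Remark}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\tol}{\overset{\mathcal L}{\longrightarrow}}
\newcommand{\fin}{\null\hfill$\Box$\par\medskip}

\title{Estimation of multivariate asymmetric power GARCH models\\ when the powers are infinite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asymptotic theory of power GARCH models keeps the powers bounded. When the powers of a CCC-APGARCH$(p,q)$ model tend to infinity with fixed ratios, the sums in the volatility equation become maxima. We add these limit models to the parameter space, characterize their identifiability and study the quasi-maximum likelihood estimator. There are two regimes. If every past shock reaches each volatility along a single heaviest path, the estimated powers grow like $n^{1/3}$. Their limit law is not Gaussian and is the same for all such models up to scale. Their ratios and the other parameters remain $\sqrt n$-consistent and asymptotically normal. If two heaviest paths are tied, which volatility spillovers can cause, the reciprocals of the powers are estimated at the rate $\sqrt n$. With Gaussian innovations both rates are optimal. In that case, for almost every identifiable parameter, one critical value gives a test of infinite powers whose asymptotic level lies between $4.6\%$ and $5\%$.
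\end{abstract}

\section{Introduction}

In the ARCH model of \citet{E82} and the GARCH model of \citet{B86}, past returns act on the volatility through their squares. \citet{HB92} and \citet{DGE93} replaced the square by a power $\delta$ to be learnt from the data. The quasi-maximum likelihood estimator (QMLE) of the resulting asymmetric power GARCH (APGARCH) model was studied by \citet{PWT08} and \citet{HZ11}. For vector series, \citet{BKS} extended the constant conditional correlation (CCC) models of \citet{B90} and \citet{FZ12} by giving each of the $m$ components a power of its own. They established consistency and asymptotic normality for this CCC-APGARCH model, and later gave a portmanteau test \citep{BKS24}.

The powers are the least well determined parameters of the model. In the experiment of \citet{BKS} with two powers equal to $2$ and $500$ observations, their estimates are biased upwards and have a root mean squared error of about $1.14$. In the bivariate fit to exchange rates in the same paper, the power of the Dollar ranges from $1.54$ to $3.93$ over three subperiods. The theory excludes large values by a compactness assumption, and this leaves three questions open. How large a power can $n$ observations tell from an infinite one? What does the estimator do when the powers are infinite? Can the powers of different components still be compared when none of them can be measured?

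An infinite power has a simple meaning. If the univariate symmetric model is written as $\sigma_t^\delta=\bar w^\delta+(\bar a|\varepsilon_{t-1}|)^\delta+(\bar b\sigma_{t-1})^\delta$, its limit is
\[
\sigma_t=\max\{\bar w,\ \bar a|\varepsilon_{t-1}|,\ \bar b\sigma_{t-1}\}.
\]
The volatility decays geometrically to a floor and is reset by any sufficiently large return. In the multivariate model the limit also retains the ratios $\delta_j/\delta_i$, as the elasticities of the spillovers.

Our purpose is to answer the three questions for all dimensions and orders. Put $T=1/\delta_1$. A small $T$ moves the log-volatility by an amount of order $T$ at the dates when the two largest terms of the maximum are within about $T$ of each other. These dates have a frequency of order $T$. So the sample carries information of order $nT^3$, and the largest detectable power is of order $n^{1/3}$. This count fails when a shock can reach a volatility by several routes of equal weight. Such ties are not exceptional, since two routes may use the same coefficients in a different order. They make the information of order $nT^2$, and the largest detectable power of order $n^{1/2}$.

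To our knowledge these results are new even for the univariate APGARCH$(1,1)$ model. The estimation results cited above concern a finite power, as do those of \citet{FZ13} for the nonstationary case. Parameters on a boundary are treated by \citet{A99} and, for GARCH models, by \citet{FZ07}. Their theory requires a nonsingular information matrix, whereas in our first regime the derivatives of every order with respect to $T$ vanish at $T=0$. The closest earlier work is in regression. \citet{CLR02,CLR06} join two lines by a quadratic bend, and a cube-root rate appears for the width of the bend when the true width is zero. The exponent $1/3$ has the same origin here, but there are infinitely many competing terms, generated by the recursion itself, and ties have no counterpart in that regression. The function $g_T$ defined below also occurs in softplus count models, as a fixed smoothing \citep{LZ26}.

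The passage from sums to maxima is classical in max-plus algebra \citep{BCOQ92}, and so is the role of the number of optimal paths in the first correction \citep{ABG98}. Max-linear time series were studied by \citet{DR89}. Our proofs follow the usual scheme of rate, local limit and argmax \citep{KP90,VW96}. The maximal inequality adapts an idea of \citet{Z77}, and the bound on the level of the test uses upcrossings as in \citet{D77}.

Section~\ref{s:model} defines the model, treats stationarity and identifiability, and introduces ties. Sections~\ref{s:untied} and~\ref{s:tied} give the asymptotic properties of the QMLE in the two regimes. Tests and the optimality of the rates are the subject of Section~\ref{s:test}. Examples follow in Section~\ref{s:ex} and a conclusion in Section~\ref{s:concl}. All proofs are in Appendix~\ref{app}.

\section{Model and strict stationarity condition}\label{s:model}

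\subsection{Model presentation}

Let $s_{j,t}\in\{+,-\}$ be the sign of $\varepsilon_{j,t}$. Component by component, the CCC-APGARCH$(p,q)$ model reads $\varepsilon_{i,t}=\sigma_{i,t}\eta_{i,t}$ and
\begin{equation}\label{model}
\sigma_{i,t}^{\delta_i}=\omega_i+\sum_{k=1}^q\sum_{j=1}^mA_k^{s_{j,t-k}}(i,j)\,|\varepsilon_{j,t-k}|^{\delta_j}+\sum_{k=1}^p\sum_{j=1}^mB_k(i,j)\,\sigma_{j,t-k}^{\delta_j}.
\end{equation}
We take $q\ge1$ and $p\ge0$. The $\omega_i$ and the entries of the $A_k^\pm$ are positive. The entry $B_k(i,j)$ is positive if $(i,j)$ belongs to a known set $\mathcal E$ and is zero otherwise, so that full and diagonal matrices are both covered. The innovations satisfy the following assumption, which allows Gaussian laws and Student laws with more than four degrees of freedom.

\medskip
\textbf{A0}: $(\eta_t)$ is iid and centered, its covariance is a positive definite correlation matrix $R_0$, and $\E|\eta_t|^4<\infty$. It has a continuous positive density $f$, and $f(z)\le K(1+|z|)^{-m-c}$ for some $K,c>0$.
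\medskip

Let $\F_t=\sigma(\eta_u,u\le t)$. The conditional variance is $H_t=\diag(\sigma_t)R_0\diag(\sigma_t)$. We make the one-to-one change of parameters
\[
T=1/\delta_1,\quad d_i=\delta_i/\delta_1,\quad w_i=T\log\omega_i,\quad a_k^\pm(i,j)=T\log A_k^\pm(i,j),\quad b_k(i,j)=T\log B_k(i,j),
\]
the last for $(i,j)\in\mathcal E$. The $w$'s, $a$'s and $b$'s are called the \emph{coefficients}. For a finite or countable family $(v_l)$, put
\[
\smax_T\{v_l\}=T\log\sum_le^{v_l/T}\quad(T>0),\qquad \smax_0\{v_l\}=\sup_lv_l .
\]
With $x_{i,t}=d_i\log\sigma_{i,t}$ and $y_{j,t}=\log|\varepsilon_{j,t}|$, Equation~\eqref{model} becomes
\begin{equation}\label{rec}
x_{i,t}=\smax_T\big\{\,w_i,\ \ a_k^{s_{j,t-k}}(i,j)+d_jy_{j,t-k},\ \ b_k(i,j)+x_{j,t-k}\,\big\},
\end{equation}
with one term for each term of \eqref{model}. This equation makes sense at $T=0$, where it defines the model with infinite powers.

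Let $\theta\in\R^N$ collect the coefficients, the ratios $d_2,\dots,d_m$ and the vector $\rho$ of subdiagonal entries of the correlation matrix $R$. The parameter is $\nu=(\theta,T)$. Throughout, its true value is $\nu_0=(\theta_0,0)$.

\subsection{Strict stationarity condition}

By Theorem~1 and Corollary~2 of \citet{BKS}, Model~\eqref{model} has a strictly stationary nonanticipative solution if and only if its top Lyapunov exponent is negative, and this solution has a moment of some positive order. We assume that $\nu_0$ is a limit of such models.

\medskip
\textbf{A1}: For some $\bar T>0$, the model with parameter $(\theta_0,\bar T)$ has a negative top Lyapunov exponent.

\begin{prop}[Strict stationarity]\label{p:stat}
Under \textbf{A0} and \textbf{A1}, for each $T\in[0,\bar T]$ the model with parameter $(\theta_0,T)$ has a strictly stationary, ergodic and nonanticipative solution $x^T_t$. Almost surely $x_t^T\downarrow x_t^0$ as $T\downarrow0$. At $T=0$, $\sigma_t$ and $\varepsilon_t$ have a moment of some positive order.
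\end{prop}

The observations $\varepsilon_1,\dots,\varepsilon_n$ come from the solution $x_t=x_t^0$.

\subsection{Identifiability condition}

The parameter space $\Delta$ is compact in the new coordinates, so it puts no upper bound on the powers.

\medskip
\textbf{A2}: $\Delta$ is a compact set on which $T\ge0$, $d_i>0$ and $R$ is positive definite. It contains a neighbourhood of $\nu_0$ in $\R^N\times[0,\infty)$. For each $(\theta,T)\in\Delta$ there is $T'>T$ such that $\det(I_m-\sum_kB_kz^k)$, computed at $(\theta,T')$, has no zero in $|z|\le1$.
\medskip

For $T>0$ the last requirement is the usual root condition. For $T=0$ it holds, for instance, when all the $b_k(i,j)$ are negative.

A \emph{path} $\pi$ from $i$ is a chain of steps $b_{k_1}(i,i_1),b_{k_2}(i_1,i_2),\dots,b_{k_r}(i_{r-1},i_r)$, with $r\ge0$ and $i_0=i$, followed by a last step $w_{i_r}$ or $a_k^s(i_r,j)$. Its \emph{lag} $|\pi|$ is $k_1+\dots+k_r$ in the first case and $k_1+\dots+k_r+k$ in the second. Its \emph{weight} $W_\pi(\theta)$ is the sum of its steps.

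In the first case we say that $\pi$ leads to the \emph{source} $0$, and we put $L_{\pi,t}=W_\pi$. In the second case it leads to the source $(|\pi|,j)$ with sign $s$, and we put $L_{\pi,t}=W_\pi+d_jy_{j,t-|\pi|}$. Let $\Pi_{i,t}$ consist of the paths from $i$ of the first kind, and of those of the second kind for which $s=s_{j,t-|\pi|}$. Iterating \eqref{rec} along the observed process gives
\begin{equation}\label{paths}
x_{i,t}(\nu)=\smax_T\{L_{\pi,t}(\theta):\pi\in\Pi_{i,t}\},
\end{equation}
which is finite by Lemma~\ref{l:filter} below. This defines $\sigma_{i,t}(\nu)=\exp\{x_{i,t}(\nu)/d_i\}$ and $H_t(\nu)$.

\medskip
\textbf{A3}: At $\nu_0$, each term in the braces of \eqref{rec} is strictly larger than all the others with positive probability. The two signs of an $a$-term are counted separately.

\begin{prop}[Identifiability]\label{p:id}
Assume \textbf{A0}--\textbf{A2}. Then \textbf{A3} holds if and only if $\nu_0$ is the only $\nu\in\Delta$ such that $H_t(\nu)=H_t$ almost surely. It holds in particular if, for each coefficient of equation $i$, there is a source (with a sign, unless it is $0$) such that all heaviest paths from $i$ to it start with that coefficient.
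\end{prop}

\subsection{Ties}

We call $\theta_0$ \emph{tied} if, for some $i$, $k$, $j$ and $s$, the largest weight of a path from $i$ to $(k,j)$ with sign $s$ is attained by two different paths. Otherwise $\theta_0$ is \emph{untied}. The ties are \emph{regular} if any two such paths use the same coefficients the same number of times. Ties are regular whenever the $a$'s and $b$'s are linearly independent over $\mathbb Q$, hence for Lebesgue almost every $\theta_0$. These notions do not involve the law of $\eta_t$.

\section{Estimation when there are no ties}\label{s:untied}

\subsection{QML estimation}

Fix real initial values for $x_0,\dots,x_{1-p}$ and $y_0,\dots,y_{1-q}$, and initial signs. Let $\tilde H_t(\nu)$ be obtained by running \eqref{rec} from these values. A QMLE is a measurable solution of
\[
\hat\nu_n=(\hat\theta_n,\hat T_n)=\underset{\nu\in\Delta}{\arg\min}\sum_{t=1}^n\tilde l_t(\nu),\qquad
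\tilde l_t(\nu)=\varepsilon_t'\tilde H_t^{-1}(\nu)\varepsilon_t+\log\det\tilde H_t(\nu).
\]
The estimated vector of powers is $\hat\delta_n=\hat d_n/\hat T_n\in(0,\infty]^m$. Consistency holds with or without ties.

\begin{thm}[Strong consistency]\label{t:cons}
Under \textbf{A0}--\textbf{A3}, $\hat\nu_n\to\nu_0$ almost surely.
\end{thm}

\subsection{Asymptotic properties}

For $z=(v,\rho-\rho_0)$ with $v\in\R^m$, let $\Omega_z=\diag(e^v)R\diag(e^v)$. Consider the function
\[
z\mapsto\eta_t'\Omega_z^{-1}\eta_t+\log\det\Omega_z
\]
at $z=0$. Let $\xi_t$ be its gradient, $\Sigma$ the variance of $\xi_t$, and $\mathcal H$ the expected Hessian. We have $\Sigma=2\mathcal H$ for Gaussian innovations, and $\Sigma=(\E\eta_t^4-1)\mathcal H$ for $m=1$. Let $\Sigma_1$ and $\mathcal H_1$ be the $m\times m$ blocks that correspond to $v$. Put
\[
z_t(\nu)=\big(\log\sigma_t(\nu)-\log\sigma_t,\ \rho-\rho_0\big),\qquad \Psi_t(T)=\log\sigma_t(\theta_0,T)-\log\sigma_t .
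\]
Let $D_t$ be the Jacobian matrix of $z_t(\cdot,0)$ at $\theta_0$, and define
\begin{gather*}
I=\E(D_t'\Sigma D_t),\qquad J=\E(D_t'\mathcal HD_t),\\
C=\lim_{T\downarrow0}T^{-3}\,\E\{\Psi_t(T)\Psi_t(T)'\},\qquad c_I=\Tr(\Sigma_1C),\qquad c_J=\Tr(\mathcal H_1C).
\end{gather*}

The limit law is built from a two-sided Brownian motion $\mathbb B$. Let $g_0=0$ and
\[
g_u(x)=u\log\big(1+e^{-|x|/u}\big),\qquad Z(u)=\Big(\frac2{\zeta(3)}\Big)^{1/2}\int_\R g_u\,d\mathbb B ,
\]
where $\zeta$ is the Riemann function. Since $\int g_1^2=\zeta(3)/2$, the covariance function $\Gamma$ of $Z$ satisfies $\Gamma(u,u)=u^3$. Define
\[
\Lambda=\max_{u\ge0}\{2Z(u)-u^3\},\qquad U=\underset{u\ge0}{\arg\max}\{2Z(u)-u^3\}.
\]

\begin{thm}[Cube-root regime]\label{t:untied}
Assume \textbf{A0}--\textbf{A3} and let $\theta_0$ be untied. Then $D_t$ exists almost surely, $C$ exists, $I$ and $J$ are positive definite, and $c_I,c_J>0$. Almost surely $U$ is unique and $0<U<\infty$. As $n\to\infty$,
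\[
\Big(\sqrt n(\hat\theta_n-\theta_0),\ n^{-1/3}\hat\delta_n\Big)\tol\Big(\mathcal Z,\ \Big(\frac{c_J^2}{c_I}\Big)^{1/3}\frac{d_0}{U}\Big),
\]
where $d_0=(1,d_{02},\dots,d_{0m})'$ and $\mathcal Z\sim\mathcal N(0,J^{-1}IJ^{-1})$ is independent of $U$.
\end{thm}

\begin{remi}\rm
The true parameter lies on the boundary $T=0$, and yet $\Pp(\hat T_n=0)\to0$. An interior maximum of the quasi-likelihood is therefore no evidence that the powers are finite.
\end{remi}

\begin{remi}\rm
Each $n^{-1/3}\hat\delta_{n,i}$ remains random in the limit. The ratios $\hat\delta_{n,i}/\hat\delta_{n,1}$, however, are components of $\hat\theta_n$. They are $\sqrt n$-consistent, with the same limit law as if $T=0$ were known. With Gaussian innovations, \eqref{limit} below shows that the likelihood ratio statistic for equality of the powers keeps its $\chi^2_{m-1}$ limit.
\end{remi}

\section{Estimation when there are ties}\label{s:tied}

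Let $\Pi^*_{i,t}$ be the set of paths that attain the maximum in \eqref{paths} at $\nu_0$, and let
\[
S_{i,t}=d_{0i}^{-1}\log\#\Pi^*_{i,t}.
\]
This is the right derivative of $\log\sigma_{i,t}(\theta_0,T)$ at $T=0$. Let $\bar D_t$ be $D_t$ with the additional column $(S_t',0)'$, and put $\bar I=\E(\bar D_t'\Sigma\bar D_t)$ and $\bar J=\E(\bar D_t'\mathcal H\bar D_t)$.

\begin{thm}[Square-root regime]\label{t:tied}
Assume \textbf{A0}--\textbf{A3} and let $\theta_0$ be tied. Then $\Pp(S_t\ne0)>0$ and $\sqrt n(\hat\nu_n-\nu_0)=O_\Pp(1)$. If the ties are regular, then $D_t$ exists almost surely, $\bar I$ and $\bar J$ are positive definite, and
\[
\sqrt n(\hat\nu_n-\nu_0)\tol\underset{\lambda\in\R^N\times[0,\infty)}{\arg\min}\ (\lambda-\bar{\mathcal Z})'\bar J(\lambda-\bar{\mathcal Z}),\qquad \bar{\mathcal Z}\sim\mathcal N(0,\bar J^{-1}\bar I\bar J^{-1}).
\]
In particular $\sqrt n/\hat\delta_{n,1}\tol\max(\bar{\mathcal Z}_{N+1},0)$.
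\end{thm}

Ties thus restore the usual form of a boundary limit, with mass $1/2$ at infinite powers.

\section{Tests of infinite powers}\label{s:test}

To test $T=0$ against finite powers we use
\[
\mathrm{LR}_n=\min_{\nu\in\Delta,\,T=0}\sum_{t=1}^n\tilde l_t(\nu)-\min_{\nu\in\Delta}\sum_{t=1}^n\tilde l_t(\nu).
\]
Let $\bar\kappa$ be half the largest eigenvalue of $\mathcal H^{-1}\Sigma$. It equals $1$ for Gaussian innovations and $(\E\eta_t^4-1)/2$ for $m=1$. We write $\Phi$ and $\varphi$ for the distribution function and the density of a standard normal variable $\mathcal N$.

\begin{thm}[Quasi-likelihood ratio]\label{t:lr}
Assume \textbf{A0}--\textbf{A3}. If $\theta_0$ is untied, then $\mathrm{LR}_n\tol\kappa\Lambda$. If it is tied with regular ties, then $\mathrm{LR}_n\tol\kappa\max(\mathcal N,0)^2$. In both cases the constant $\kappa$ lies in $(0,\bar\kappa]$, and $\kappa=\bar\kappa$ if $\eta_t$ is Gaussian or $m=1$. Moreover, for all $z>0$,
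\begin{equation}\label{rice}
1-\Phi(z)\le\Pp(\Lambda>z^2)\le1-\Phi(z)+\frac{\mu^2}2\,\frac{\varphi(z)}z,\qquad \mu^2=\frac{23}9-\frac{8\pi^2}{27\zeta(3)}<0.1228 .
\end{equation}
\end{thm}

At $z^2=2.83$ the two bounds in \eqref{rice} lie between $0.046$ and $0.05$. Hence the test that rejects when $\mathrm{LR}_n>2.83\,\bar\kappa$ has asymptotic level at most $5\%$ in both cases of the theorem, and at least $4.6\%$ when $\kappa=\bar\kappa$. The user need not know the regime. The constant $\bar\kappa$ depends only on the moments of $\eta_t$ up to order four. By Theorem~\ref{t:cons} and Lemma~\ref{l:filter}, the empirical moments of the residuals estimate them consistently.

The next result shows that the two rates belong to the model and not only to the QMLE. Let $P_{n,T}$ be the law of $(\varepsilon_1,\dots,\varepsilon_n)$ under the stationary model with parameter $(\theta_0,T)$.

\begin{thm}[Largest detectable power]\label{t:tv}
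Assume \textbf{A0}--\textbf{A3} with Gaussian innovations, and let $0\le u<\infty$. If $\theta_0$ is untied, suppose that $n^{1/3}T_n\to u$ and put $v=c_Ju^3$. If $\theta_0$ is tied, suppose that $n^{1/2}T_n\to u$ and put $v=u^2\E(S_t'\mathcal H_1S_t)$. Then
\[
\sup_E|P_{n,T_n}(E)-P_{n,0}(E)|\longrightarrow2\Phi\big(\sqrt{v/8}\big)-1 .
\]
\end{thm}

Even when $\theta_0$ is known, no test can asymptotically distinguish infinite powers from powers of larger order than $n^{1/3}$ in the untied case, or than $n^{1/2}$ in the tied case.

\section{Illustrations}\label{s:ex}

In the following examples \textbf{A1} holds when the $a$'s and $b$'s are negative enough, and \textbf{A3} is checked by the last statement of Proposition~\ref{p:id}.

\begin{enumerate}
\item Let $p=0$, or let $p=q=1$ with $B_1$ diagonal. There is at most one path to each shock with a given sign. So \textbf{A3} holds and $\theta_0$ is untied. This covers the univariate APGARCH$(1,1)$ model and the CCC-APGARCH$(0,1)$ specification simulated by \citet{BKS}.

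\item Let $m=1$, $p=2$ and $q=1$. Since $b_1+x_{t-1}\ge2b_1+x_{t-2}$, Assumption \textbf{A3} requires $b_2>2b_1$, and this is also sufficient. A heaviest path then uses $b_2$ as often as possible. The shock of lag $2l+2$ is reached by $l$ steps $b_2$ and one step $b_1$, in any of $l+1$ orders. Thus every identifiable $\theta_0$ is tied, with regular ties. One more lag has changed the rate from $n^{1/3}$ to $n^{1/2}$.

\item Let $m=2$ and $p=q=1$ with $B_1$ full. Write $b_{ij}=b_1(i,j)<0$ and suppose that $b_{11}>b_{22}$. Take $w_1$ close to $w_2$ and the off-diagonal $a$'s negative enough, so that \textbf{A3} holds.

If $b_{12}+b_{21}>2b_{11}$, the heaviest paths from $1$ to the source $(4,1)$ begin with $(b_{11},b_{12},b_{21})$ and with $(b_{12},b_{21},b_{11})$, so $\theta_0$ is tied.

If $b_{12}+b_{21}<2b_{11}$, a heaviest chain that visits $1$ stays there, except possibly at its two ends. Two different heaviest paths to a source cannot then be rearrangements of each other, so almost every such $\theta_0$ is untied.

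The rate is therefore decided by whether a round trip through the other series is more persistent than two periods in the same series.
\end{enumerate}

\section{Conclusion}\label{s:concl}

The CCC-APGARCH family has a boundary at infinite powers, on which the ratios of the powers remain parameters that can be estimated at the usual rate. The powers themselves can be detected up to order $n^{1/3}$ or $n^{1/2}$, according to a combinatorial property of the coefficients. We have kept the ratios in a compact set, so all the powers become infinite together. For irregular ties, which form a null set, we give the rate of the QMLE but not its limit law. The accuracy of the limits in finite samples has not been studied.

\appendix
\section{Appendix: Proofs of the main results}\label{app}

\subsection{Preliminaries}

The letters $K$ and $c$ denote positive constants that may change from line to line, and $\tau$ denotes a small positive number. We write $|\cdot|$ for the maximum norm and $\|\cdot\|_\ell$ for the $L^\ell$ norm. The index $0$ of the true coefficients is dropped when no confusion can arise.

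The quantity $\smax_T\{v_l\}$ is the supremum of $\sum\mathsf p_lv_l-T\sum\mathsf p_l\log\mathsf p_l$ over finitely supported probability vectors $\mathsf p$. It is therefore convex and positively homogeneous in $(v,T)$, and nondecreasing in each argument. For a finite family it is continuous up to $T=0$. There are at most $K^{k+1}$ paths of lag $k$.

\medskip\noindent\textbf{Proof of Proposition~\ref{p:stat}.}
Substitute $|\varepsilon_{j,t}|=\sigma_{j,t}|\eta_{j,t}|$ in \eqref{model} and iterate. The minimal nonnegative solution is a series of products of factors $\omega_i$, $A_k^\pm(i,j)|\eta_{j,u}|^{\delta_j}$ and $B_k(i,j)$. Each factor has the form $e^{v/T}$ with $v$ free of $T$. So $x^T_{i,t}$ is the $\smax_T$ of a countable $\F_{t-1}$-measurable family that does not depend on $T$.

It is finite at $\bar T$ by \textbf{A1}. Hence it is finite for $T\le\bar T$ and decreases to the supremum of the family as $T\downarrow0$. By continuity the limit solves \eqref{rec} with $T=0$. The moments follow from $w_i\le x_{i,t}^0\le x_{i,t}^{\bar T}$.\fin

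Let $l_t(\nu)$ be defined as $\tilde l_t(\nu)$ with $H_t(\nu)$ in place of $\tilde H_t(\nu)$.

\begin{lem}\label{l:filter}
Under \textbf{A0}--\textbf{A2} there is a stationary ergodic sequence of $\F_{t-1}$-measurable variables $G_t\ge1$, with $\E e^{\tau G_t}<\infty$ for some $\tau>0$, such that the following hold.
\begin{itemize}
\item[(i)] For $k\ge0$ and $\nu\in\Delta$,
\begin{equation}\label{tail}
\smax_T\{L_{\pi,t}(\theta):\pi\in\Pi_{i,t},\ |\pi|\ge k\}\le G_t-ck .
\end{equation}
The function $x_{i,t}(\nu)$ is continuous on $\Delta$ and lies between $w_i$ and $G_t$. Given the observed process, $x_t(\nu)$ is the only stationary integrable solution of \eqref{rec}. In particular $x_t(\nu_0)=x_t$.
\item[(ii)] On a nonrandom neighbourhood of $\nu_0$, the functions $x_t(\cdot)$ and $z_t(\cdot)$ are $KG_t$-Lipschitz.
\item[(iii)] Almost surely, $\sum_{t=1}^n(\tilde l_t-l_t)(\nu)$ converges uniformly in $\nu\in\Delta$ and locally uniformly in the initial values. The limit is jointly continuous.
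\end{itemize}
\end{lem}

\noindent\textbf{Proof.}
(i) Take $(\theta,T)\in\Delta$ and $T'$ as in \textbf{A2}. The root condition at $T'$ survives a small increase of all the coefficients. At that larger parameter, $\sum_{|\pi|=k}e^{W_\pi/T'}$ decays geometrically, as do the Taylor coefficients of $(I_m-\sum B_kz^k)^{-1}$. By monotonicity,
\begin{equation}\label{weights}
\smax_T\{W_\pi(\theta):|\pi|=k\}\le K-ck
\end{equation}
on a neighbourhood of $(\theta,T)$. By compactness this holds on all of $\Delta$.

Take $G_t=K\{1+\sup_{k\ge1,j}(y_{j,t-k}-c'k)^+\}$ with $c'$ small. It has an exponential moment, because $\sum_ke^{-\tau c'k}\E|\varepsilon_{j,t}|^\tau<\infty$. As $T$ is bounded, summing a geometric series gives \eqref{tail}.

Removing the paths of lag at least $k\ge1$ changes \eqref{paths} by at most $\smax_T\{0,G_t-ck-w_i\}$. This tends to $0$ uniformly on $\Delta$, which proves continuity. Grouping the paths by their first step gives \eqref{rec}. If a stationary integrable solution is unrolled up to lag $k$, the remaining terms have an $\smax_T$ of at most $-ck+o(k)$ almost surely. So that solution equals \eqref{paths}.

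(ii) The function $x_{i,t}(\cdot)$ is convex and bounded by $KG_t$ on a box contained in $\Delta$. Its slopes in $\theta$ are therefore bounded by $KG_t$ on a smaller box. Its slopes in $T$ are bounded above in the same way, and they are nonnegative.

(iii) Unroll \eqref{rec} from time $t$ down to time $0$. The variable $x_{i,t}(\nu)$ and its version with initial values share all the terms that do not reach time $0$, among them $w_i$. By \eqref{weights} their other terms have an $\smax_T$ of at most $K_0-ct$, where $K_0$ is random and locally bounded in the initial values. So the two versions differ by $O(e^{-ct})$, uniformly. The volatilities are bounded below, hence $|\tilde l_t-l_t|=O\{(1+|\varepsilon_t|^2)e^{-ct}\}$. This is almost surely summable, since $\E|\varepsilon_t|^\tau<\infty$.\fin

For a source $\alpha$, let $Y^i_\alpha$ be the largest $L_{\pi,t}(\theta_0)$ among the paths of $\Pi_{i,t}$ that lead to $\alpha$. Sources that cannot be reached from $i$ are omitted, and the source $0$ is given lag $0$. Then $x_{i,t}=\max_\alpha Y_\alpha^i$. The variable $Y_0^i$ is a constant, and $Y^i_{(k,j)}$ is $d_jy_{j,t-k}$ plus a constant that depends on $s_{j,t-k}$.

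\begin{lem}\label{l:dens}
Assume \textbf{A0}--\textbf{A2}.
\begin{itemize}
\item[(i)] Let $M\ge1$. Given $\F_{t-M-1}$, the vector $\mathbf y=(y_{t-M},\dots,y_{t-1})$ has, for each pattern of signs, a continuous positive subdensity bounded by $K_Me^{-c_M|\mathbf y-\mathbf y^*|}$. Here $\mathbf y^*$ is $\F_{t-M-1}$-measurable and $K_M,c_M$ are nonrandom.
\item[(ii)] Let $\beta=(k,j)$ and let $\alpha\ne\beta$ have lag at most $k$. For small $\tau$ and every Borel function $\psi\ge0$,
\[
\E\{e^{\tau y_{j,t-k}}\psi(Y^i_\alpha-Y^i_\beta)\}\le K\int_\R\psi ,
\]
where $K$ does not depend on $\alpha$ and $\beta$.
\item[(iii)] The $Y^i_\alpha$ are almost surely distinct. Each source, with either sign, gives the largest of them with positive probability.
\end{itemize}
\end{lem}

\noindent\textbf{Proof.}
Let $y^\eta_{j,t}=\log|\eta_{j,t}|$. By \textbf{A0}, $f(z)\le K\prod_j(1+|z_j|)^{-1-c/m}$. So for each pattern of signs, $y_t^\eta$ has a continuous positive subdensity bounded by $K\prod_je^{-c|y^\eta_j|}$.

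(i) We have $y^\eta_{j,t-k}=y_{j,t-k}-x_{j,t-k}/d_j$, and $x_{t-k}$ is a Lipschitz function of the earlier $y$'s, with a nonrandom constant. The map $\mathbf y\mapsto\mathbf y^\eta$ is triangular with unit diagonal. It preserves Lebesgue measure and has a Lipschitz inverse. Take for $\mathbf y^*$ the preimage of $0$.

(ii) If $\alpha$ is a shock of lag $k'<k$, condition on $\F_{t-k'-1}$. Then $Y^i_\alpha$ has a bounded density and the other variables are fixed. Otherwise, condition on $\F_{t-k-1}$, write $e^{\tau y_j}=\sigma_j^\tau e^{\tau y_j^\eta}$ with $\tau\le c$, and integrate first in $y^\eta_{j,t-k}$. In both cases Proposition~\ref{p:stat} bounds the remaining expectation.

(iii) The first claim is (ii) with $\psi=\mathbf 1_{\{0\}}$. For a source $(k,j)$, use (i) with $M=k$, taking $y_{j,t-k}$ large and the other coordinates very negative. For the source $0$, use \eqref{tail} to choose $M$ so that, with positive probability, all sources of lag above $M$ are below $w_i$. Then take all coordinates of $\mathbf y$ very negative.\fin

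\begin{lem}\label{l:gap}
Under \textbf{A2} there is $c>0$ with the following property. At $\theta_0$, a path from $i$ that is not heaviest for its source and sign is lighter than the heaviest one by at least $c$.
\end{lem}

\noindent\textbf{Proof.}
For the source $0$ this follows from \eqref{weights}, since only finitely many weights exceed any given level. Consider the other sources. If no cycle of $\mathcal E$ can be reached from $i$, there are finitely many paths.

Otherwise, let $\lambda$ be the largest ratio of weight to lag among the simple cycles of $b$-steps that can be reached from $i$. Remove simple cycles from a path $\pi$ one at a time. This writes $W_\pi-\lambda|\pi|$ as one of finitely many numbers, plus a sum of elements of a fixed finite set of nonpositive numbers. Hence $W_\pi-\lambda|\pi|$ takes finitely many values in each half-line $[-K,\infty)$.

For large $k$, a path can go to an optimal cycle and turn around it as often as possible. It can make up the lag with a bounded number of steps of lag one along that cycle, and end with $a_1^s(\cdot,j)$. So all heaviest paths satisfy $W_\pi-\lambda|\pi|\ge-K$. The claim follows, because there are finitely many values in $[-K-1,\infty)$.\fin

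\begin{lem}\label{l:max}
Let $\mathcal K$ be a box in $\R^{N+1}$. Let $f_t(\cdot)$ be random functions on $\mathcal K$ that are martingale differences at each point. If the supremum norm and the Lipschitz constant of $f_t$ are at most $F_t$, then the H\"older norm of exponent $1/2$ satisfies
\[
\E\Big\|\sum_{t=1}^nf_t\Big\|_{C^{1/2}(\mathcal K)}^2\le K\sum_{t=1}^n\E F_t^2 .
\]
\end{lem}

\noindent\textbf{Proof.}
Let $\ell=2(N+1)$. The norm of $f_t$ in the Sobolev space $W^{1,\ell}(\mathcal K)$ is at most $KF_t$. By Morrey's inequality this space embeds in $C^{1/2}(\mathcal K)$. Evaluations are thus continuous, so the $f_t$ are martingale differences with values in $W^{1,\ell}$. This space is isometric to a subspace of an $L^\ell$ space, in which martingale differences satisfy $\E\|\sum f_t\|^2\le(\ell-1)\sum\E\|f_t\|^2$ \citep[Section~2]{P94}.\fin

Finally, put $\mathcal D(z)=\Tr(\Omega_z^{-1}R_0)-m-\log\det(\Omega_z^{-1}R_0)$. Then
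\begin{equation}\label{dec}
\mathcal L_n(\nu):=\sum_{t=1}^n\{l_t(\nu)-l_t(\nu_0)\}=\mathcal M_n(\nu)+\sum_{t=1}^n\mathcal D(z_t(\nu)),
\end{equation}
where
\[
\mathcal M_n(\nu)=\sum_{t=1}^n\Tr\big\{(\Omega_{z_t(\nu)}^{-1}-R_0^{-1})(\eta_t\eta_t'-R_0)\big\}.
\]
The map $z\mapsto\Omega_z$ is a diffeomorphism onto the positive definite matrices. Hence $\mathcal H$, which is the Hessian of $\mathcal D$ at $0$, is positive definite, and $\mathcal D(z)\ge c(|z|\wedge1)^2$. The matrix $\Sigma$ is positive definite because a nonzero quadratic form in $\eta_t$ is not almost surely constant. For $\rho$ near $\rho_0$, the derivatives of $\Omega_z^{-1}$ and of $\mathcal D$ up to order three are $O(e^{2|z|})$.

\subsection{Proof of Proposition~\ref{p:id} and Theorem~\ref{t:cons}}

\subsubsection{Identifiability}

Assume \textbf{A3} and $H_t(\nu)=H_t$ almost surely. Then $\rho=\rho_0$. Condition on $\F_{t-2}$. By Lemma~\ref{l:dens}(i) and continuity, there are real numbers $v_i$ and $v_{0i}$ such that, for all $y\in\R^m$,
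\[
d_i^{-1}\smax_T\{v_i,\ a_1^+(i,j)+d_jy_j\ (j\le m)\}=d_{0i}^{-1}\max\{v_{0i},\ a^+_{01}(i,j)+d_{0j}y_j\ (j\le m)\}.
\]
The right side is constant when all $y_j$ are very negative, whereas the left side is strictly increasing if $T>0$. So $T=0$. The slopes as $y_1\to\infty$ give $d_i=d_{0i}$. Thus $x_t(\nu)=x_t$ for all $t$, and the recursions at $\nu$ and $\nu_0$ differ only in their coefficients.

Let $\theta_l$ be a coefficient, and consider the event on which its term is strictly largest at $\nu_0$. On that event its term at $\nu$ cannot exceed $x_{i,t}$, so $\theta_l\le\theta_{0l}$. This holds for every coefficient. On the same event all the other terms at $\nu$ are therefore strictly below $x_{i,t}$, which forces $\theta_l=\theta_{0l}$.

Conversely, suppose that some term is almost surely not strictly largest. Then $x_t$ still solves \eqref{rec} when the coefficient of that term is lowered slightly. By Lemma~\ref{l:filter}(i), the new parameter gives the same $H_t$. The last statement of Proposition~\ref{p:id} follows from Lemma~\ref{l:dens}(iii).\fin

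\subsubsection{Consistency}

We use the compactness argument of \citet{FZ04}. The function $l_t$ is continuous on $\Delta$ and bounded below by a constant, and $l_t(\nu_0)$ is integrable. For $\nu\ne\nu_0$,
\[
\E l_t(\nu)-\E l_t(\nu_0)=\E\mathcal D(z_t(\nu))\in(0,\infty].
\]
By monotone convergence, $\nu$ has a neighbourhood $V$ such that $\E\inf_Vl_t>\E l_t(\nu_0)$. Finitely many such sets cover the complement in $\Delta$ of any open neighbourhood of $\nu_0$. By the ergodic theorem and Lemma~\ref{l:filter}(iii), $\hat\nu_n$ almost surely lies outside all of them for large $n$.\fin

\subsection{Proof of Theorems~\ref{t:untied} and~\ref{t:tied}}

The two theorems are proved together, in five points:
\begin{enumerate}
\item first derivatives and invertibility of the information matrices;
\item near ties, in the untied case;
\item rate of convergence;
\item limit of the local criterion;
\item minimization of the limit.
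\end{enumerate}

\subsubsection{First derivatives and invertibility of the information matrices}\label{ss:der}

By \eqref{tail} the set $\Pi^*_{i,t}$ is finite. By Lemma~\ref{l:dens}(iii), its paths almost surely lead to a single source. Assumption \textbf{A3}, applied to the term $w_i$, shows that the one-step path is the only heaviest path to the source $0$. Using Lemma~\ref{l:dens}(iii) again, we see that $S_t=0$ almost surely if and only if $\theta_0$ is untied.

Each $L_{\pi,t}$ is affine in $\theta$. For $h\in\R^N$ and $u\ge0$, homogeneity gives
\[
\tau^{-1}\{x_{i,t}(\theta_0+\tau h,\tau u)-x_{i,t}\}=\smax_u\big\{\tau^{-1}(L_{\pi,t}(\theta_0)-x_{i,t})+h'\nabla L_{\pi,t}:\pi\in\Pi_{i,t}\big\}.
\]
By \eqref{tail}, the paths of large lag together contribute a term below $-1/\tau$. So as $\tau\downarrow0$ the right side tends to
\[
\dot x_{i,t}(h,u)=\smax_u\{h'\nabla L_{\pi,t}:\pi\in\Pi^*_{i,t}\}.
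\]
Let $\dot z_t(h,u)$ be the corresponding directional derivative of $z_t$. It is $KG_t$-Lipschitz, and $\dot z_t(0,u)=u(S_t',0)'$.

If there are no ties, or only regular ties, all paths of $\Pi^*_{i,t}$ define the same function $L_{\pi,t}$. Then $D_t$ exists, $|D_t|\le KG_t$, and $\dot z_t(h,u)=D_th+u(S_t',0)'$. In the untied case, the other paths stay a positive distance below the maximizing one on a random neighbourhood of $\nu_0$. Their effect is exponentially small in $1/T$. Hence, almost surely and with a random constant,
\begin{equation}\label{local}
z_t(\nu)=D_t(\theta-\theta_0)+O(|\theta-\theta_0|^2+T^2)\qquad\text{if $\theta_0$ is untied.}
\end{equation}

We claim that, in all cases,
\begin{equation}\label{inj}
\dot z_t(h,u)=0\ \text{a.s.}\quad\Longrightarrow\quad h=0\ \text{ and }\ uS_t=0\ \text{a.s.}
\end{equation}
The $\rho$-components of $h$ clearly vanish. The $i$th equation is $d_i\dot x_{i,t}=h_{d_i}x_{i,t}$, with $h_{d_1}=0$. On the event where the term $a_1^+(i,1)+y_{1,t-1}$ is strictly largest, $\dot x_{i,t}$ is a constant and $x_{i,t}$ has no atom. So $h_{d_i}=0$, and $\dot x_t=0$ for all $t$.

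Now differentiate \eqref{rec} on the event where the term of a coefficient $\theta_l$ is strictly largest. We obtain $\dot x_{i,t}=h_l$ or $\dot x_{i,t}=h_l+\dot x_{j,t-k}$. Thus $h_l=0$, and \eqref{inj} follows.

Consequently $I$ and $J$ are positive definite in the untied case, and $\bar I$ and $\bar J$ are positive definite for regular ties.

\subsubsection{Near ties}

\begin{lem}\label{l:near}
Assume \textbf{A0}--\textbf{A3}, let $\theta_0$ be untied and put $T_n=n^{-1/3}$.
\begin{itemize}
\item[(i)] For $\ell\ge1$ and small $T$, $\|\Psi_t(T)\|_\ell\le K_\ell T^{1+1/\ell}$.
\item[(ii)] The limit $C$ exists. For $u,v\ge0$, $\sum_{t=1}^n\Psi_t(uT_n)\Psi_t(vT_n)'\to\Gamma(u,v)C$ in $L^1$.
\item[(iii)] With probability tending to one, $\sum_{t=1}^n(\Psi_{1,t}(T)\wedge1)^2\ge cnT^3$ for all $T\in[T_n,\tau]$. In particular $C\ne0$, so that $c_I,c_J>0$.
\end{itemize}
\end{lem}

\noindent\textbf{Proof.}
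\emph{Reduction to heaviest paths.} Let $\Psi^\circ_i(T)=\smax_T\{Y^i_\alpha\}-x_{i,t}$. Each source has exactly one heaviest path, so
\[
0\le d_i\Psi_{i,t}(T)-\Psi_i^\circ(T)\le T\log\Big(1+\sum e^{(L_{\pi,t}(\theta_0)-x_{i,t})/T}\Big),
\]
where the sum is over the other paths. By \eqref{tail}, those of lag at least $KG_t$ contribute at most $e^{-c/T}$. The rest number at most $e^{KG_t}$, and each contributes at most $e^{-c/T}$ by Lemma~\ref{l:gap}. Considering the cases $KG_t\le c/(2T)$ and $KG_t>c/(2T)$ separately, we get
\begin{equation}\label{red}
0\le d_i\Psi_{i,t}(T)-\Psi_i^\circ(T)\le T\log(1+e^{KG_t-c/T})\le KG_t^2T^2 .
\end{equation}

\emph{Reduction to pairs.} For an unordered pair of sources $P=\{\alpha,\beta\}$, fix an order and put
\[
\gamma^i_P=Y^i_\alpha-Y^i_\beta,\qquad V^i_P(T)=g_T(\gamma^i_P)\,\mathbf 1\{\max(Y^i_\alpha,Y^i_\beta)=x_{i,t}\}.
\]
We set $V^i_P=0$ if one of the two sources cannot be reached from $i$. The function $\log(1+\cdot)$ is increasing and subadditive, so
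\begin{equation}\label{sand}
\max_PV^i_P(T)\le\Psi_i^\circ(T)\le\sum_PV^i_P(T).
\end{equation}
Let $\beta=(k,j)$ be a member of $P$ of largest lag, and call $k$ the lag of $P$. If $V^i_P>0$, then $Y^i_\beta\ge w_i-|\gamma^i_P|$. By \eqref{weights}, this implies $y_{j,t-k}\ge ck-K-K|\gamma^i_P|$. The indicator in $V^i_P$ is thus at most $K\exp(-\tau ck+\tau y_{j,t-k}+K|\gamma^i_P|)$. Since $g_T(x)\le Te^{-|x|/T}$, Lemma~\ref{l:dens}(ii) gives, for small $T$,
\begin{equation}\label{pair}
\E V^i_P(T)^\ell\le Ke^{-ck}\int g_T(x)^\ell e^{K|x|}dx\le Ke^{-ck}T^{\ell+1}.
\end{equation}
There are $O(k)$ pairs of lag $k$. Minkowski's inequality, \eqref{red} and \eqref{sand} prove (i).

\emph{Distinct pairs.} Fix $M$ and $u,v>0$. Let $P\ne P'$ have lags at most $M$. For fixed signs, $\gamma^i_P$ and $\gamma^{i'}_{P'}$ are affine functions of $\mathbf y$ whose linear parts are linearly independent. By Lemma~\ref{l:dens}(i) their joint density is bounded. Therefore
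\begin{equation}\label{distinct}
\E\{V^i_P(uT)V^{i'}_{P'}(vT)\}\le K_M\int g_{uT}\int g_{vT}=O(T^4).
\end{equation}
For a finite nonnegative family, $\sum V_P-\max V_P\le\sum_{P\ne P'}(V_PV_{P'})^{1/2}$. Together with \eqref{red}--\eqref{distinct}, this yields
\begin{equation}\label{trunc}
\lim_{M\to\infty}\limsup_{T\downarrow0}\,T^{-3/2}\Big\|d_i\Psi_{i,t}(T)-\sum_{\text{lag of }P\le M}V^i_P(T)\Big\|_2=0 .
\end{equation}

\emph{A single pair.} Let $P$ have lag at most $M$, and put $X_t(T)=T^{-3}V^i_P(uT)V^{i'}_P(vT)$. We compute $\E\{X_t(T)\mid\F_{t-M-1}\}$ for one pattern of signs at a time. The difference $\gamma=\gamma^{i'}_P-\gamma^i_P$ is then a constant. Take affine coordinates $(\gamma_P^i,\mathbf y_\perp)$ for $\mathbf y$, and substitute $\gamma^i_P=Tx$. The integrand becomes $g_u(x)g_v(x+\gamma/T)$, times two indicators, times the subdensity at $(Tx,\mathbf y_\perp)$. By Lemma~\ref{l:dens}(i) it is dominated by $K_Mg_u(x)e^{-c_M|\mathbf y_\perp-\mathbf y^*_\perp|}$.

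If $\gamma\ne0$, the integral tends to $0$. Suppose that $\gamma=0$. On the hyperplane $\gamma_P^i=0$, a third source ties with the members of $P$ only on a null set. Indeed, such a tie is a nontrivial affine condition on $\mathbf y_\perp$, unless $0\in P$ and the third source has lag above $M$. In that case it is almost surely impossible, by Lemma~\ref{l:dens}(iii). So for almost every $\mathbf y_\perp$, the indicators converge to limits that do not depend on $x$. The subdensity is continuous, and dominated convergence gives
\[
\E\{X_t(T)\mid\F_{t-M-1}\}\longrightarrow\Gamma(u,v)\chi_t\qquad(T\downarrow0),
\]
almost surely and boundedly. Here $(\chi_t)$ is stationary and ergodic and does not depend on $(u,v)$.

The variables $X_t(T)-\E\{X_t(T)\mid\F_{t-M-1}\}$ are uncorrelated at distances of $M$ or more. By \eqref{pair} with $\ell=4$, their variance is $O(1/T)$. Since $nT_n\to\infty$ and $nT_n^3=1$, the ergodic theorem gives
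\[
\sum_{t=1}^nV^i_P(uT_n)V^{i'}_P(vT_n)=\frac1n\sum_{t=1}^nX_t(T_n)\longrightarrow\Gamma(u,v)\,\E\chi_t\quad\text{in }L^1 .
\]
With \eqref{distinct}, this proves the convergence in (ii) for the truncated sums, with some matrix $C_M$ in place of $C$. By (i), \eqref{trunc} and the Cauchy--Schwarz inequality, $(C_M)$ converges and the convergence holds for $\Psi_t$. The entries of $\Psi_t(T)$ are nonnegative and nondecreasing in $T$, and $T_{n+1}/T_n\to1$. So the limit that defines $C$ exists as $T\downarrow0$ and equals $\lim C_M$.

\emph{Lower bound.} In the first equation of \eqref{rec} at $\nu_0$, let $x_t^-$ be the largest term that does not involve $\varepsilon_{t-1}$. It is $\F_{t-2}$-measurable. Let $E_t(T)$ be the event that $s_{1,t-1}=+$, that $a_1^+(1,1)+y_{1,t-1}\in[x_t^--T,x_t^-]$, and that the other terms involving $\varepsilon_{t-1}$ are below $x_t^-$. On this event $\Psi_{1,t}(T)\ge T\log(1+e^{-1})$.

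By Lemma~\ref{l:dens}(i), for $T\le1$,
\[
T\mathsf q_t\le\Pp\{E_t(T)\mid\F_{t-2}\}\le KT ,
\]
where $(\mathsf q_t)$ is a positive, bounded, stationary and ergodic sequence. So, almost surely for large $n$, the compensator of $\sum_{t\le n}\mathbf 1_{E_t(T)}$ exceeds $2cnT$ for all $T\le1$. By Chebyshev's inequality, the sum deviates from its compensator by $cnT$ with probability at most $K/(nT)$. These probabilities add up to $O(n^{-2/3})$ over $T=2^jT_n$, $j\ge0$. The monotonicity of $\Psi_{1,t}$ handles the intermediate values of $T$, and (iii) follows.\fin

\subsubsection{Rate of convergence}

Put $T(r)=r^{2/3}$ in the untied case and $T(r)=r$ in the tied case. Let $\nu_r(h,u)=(\theta_0+rh,T(r)u)$. Let $\varrho(\nu)$ be the smallest $r$ such that $|\theta-\theta_0|\le r$ and $T\le T(r)$. We show that
\begin{equation}\label{rate}
\varrho(\hat\nu_n)=O_\Pp(n^{-1/2}).
\end{equation}

\emph{The martingale part.} Fix $\mathcal K=[-M,M]^N\times[0,M]$ and let $r$ be small. On $\mathcal K$, the supremum norm and the Lipschitz constant of $z_t(\nu_r(\cdot))$ are at most
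\[
F_t(r)=KrG_t\quad\text{(tied)},\qquad F_t(r)=K\{rG_t+|\Psi_t(2MT(r))|\}\quad\text{(untied)}.
\]
This follows from Lemma~\ref{l:filter}(ii), except for the slope in $u$ in the untied case. There we use convexity and monotonicity in $T$. They bound the slope of $x_{i,t}$ in $u$ by
\[
M^{-1}\{x_{i,t}(\theta,2MT(r))-x_{i,t}(\theta,0)\},
\]
and replacing $\theta$ by $\theta_0$ in this expression costs at most $KrG_t$.

In both cases $\|F_t(r)\|_2\le Kr$, by Lemma~\ref{l:near}(i), and $F_t(r)\le KT(r)G_t$. Since $G_t$ has an exponential moment,
\[
\|F_te^{2F_t}\|_2\le\|F_t\|_2+2\|F_t^2e^{2F_t}\|_2\le Kr+KT(r)^2\le Kr .
\]
As $\eta_t$ is independent of $F_t(r)$ and has four moments, Lemma~\ref{l:max} gives
\begin{equation}\label{mart}
\E\|\mathcal M_n(\nu_r(\cdot))\|^2_{C^{1/2}(\mathcal K)}\le Knr^2 .
\end{equation}

\emph{The drift.} Let $Q_n(\nu)=\{n^{-1}\sum_{t\le n}(|z_t(\nu)|\wedge1)^2\}^{1/2}$. We claim that, for some $c,\tau>0$ and with probability tending to one,
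\begin{equation}\label{drift}
Q_n(\nu)\ge c\varrho(\nu)\qquad\text{whenever }n^{-1/2}\le\varrho(\nu)\le\tau .
\end{equation}

Suppose that $\theta_0$ is tied. By \eqref{inj}, homogeneity and compactness, $\|\dot z_t(h,u)\|_2\ge3c|(h,u)|$. By the uniform ergodic theorem on the unit half-sphere, the empirical $L^2$ norm is eventually at least $2c|(h,u)|$. Consider
\[
\sup_{0<|\nu-\nu_0|\le\tau}\frac{\big|\,|z_t(\nu)|\wedge1-|\dot z_t(\nu-\nu_0)|\,\big|}{|\nu-\nu_0|}.
\]
This variable is at most $KG_t$. It tends to $0$ with $\tau$, because the difference quotients of a Lipschitz function converge uniformly in the direction. Choose $\tau$ so that its $L^2$ norm is below $c$. The ergodic theorem and Minkowski's inequality then give \eqref{drift}.

Suppose that $\theta_0$ is untied. Let $\mathcal G_t$ be the event that $|D_t|\le M_1$ and that the remainder in \eqref{local} is at most $M_1(|\theta-\theta_0|^2+T^2)$ for $|\nu-\nu_0|\le1/M_1$. For large $M_1$, the matrix $\E(\mathbf 1_{\mathcal G_t}D_t'D_t)$ is positive definite. Keeping only the dates at which $\mathcal G_t$ occurs, we get, for small $\tau$ and large $n$,
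\[
Q_n(\nu)\ge c|\theta-\theta_0|-M_1T^2 .
\]
Since $T^2\le\varrho(\nu)^{4/3}$, this proves \eqref{drift} when $T<n^{-1/3}$, for then $\varrho(\nu)=|\theta-\theta_0|$. When $T\ge n^{-1/3}$, Lemmas~\ref{l:near}(iii) and~\ref{l:filter}(ii) also give
\[
Q_n(\nu)\ge cT^{3/2}-K|\theta-\theta_0| .
\]
Adding a small multiple of this inequality to the previous one proves \eqref{drift}.

\emph{Peeling.} By Theorem~\ref{t:cons} and Lemma~\ref{l:filter}(iii), eventually $\varrho(\hat\nu_n)\le\tau$ and $\mathcal L_n(\hat\nu_n)\le1$. Suppose that $2^{j-1}<\sqrt n\varrho(\hat\nu_n)\le2^j$ with $j$ large. Then \eqref{dec} and \eqref{drift} force $|\mathcal M_n(\hat\nu_n)|\ge c4^j$. By \eqref{mart} with $M=1$ and $r=2^jn^{-1/2}$, this has probability at most $K4^{-j}$. Summing over $j$ proves \eqref{rate}.

The proofs of consistency and of \eqref{rate} apply equally to the minimizer over any closed subset of $\Delta$ that contains $\nu_0$.

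\subsubsection{Limit of the local criterion}\label{ss:loc}

Take $r=n^{-1/2}$, and write $z_{n,t}=z_t(\nu_r(h,u))$ and $F_t=F_t(r)$. For $\ell=3,4$, Lemma~\ref{l:near}(i) gives
\[
n\E F_t^\ell=O(n^{1-\ell/2}+n^{1-(\ell+1)/3})\to0 .
\]
The event $F_t>1$ requires $G_t>cn^{1/3}$, so $n\E(F_t^\ell e^{4F_t})\to0$ as well. Taylor's formula then shows that
\[
\sum_t\mathcal D(z_{n,t})=\frac12\sum_tz_{n,t}'\mathcal Hz_{n,t}+o_\Pp(1),\qquad\mathcal M_n(\nu_r(h,u))=\sum_t\xi_t'z_{n,t}+o_\Pp(1).
\]
The first relation is uniform on $\mathcal K$. The second holds at each $(h,u)$, since its remainder is a martingale with vanishing variance. The quadratic term has Lipschitz constant at most $K\sum_tF_t^2=O_\Pp(1)$. With \eqref{mart}, this shows that $\mathcal L_n(\nu_r(\cdot))$ is tight in $C(\mathcal K)$.

In the untied case, \eqref{local} gives $\sqrt n\{z_{n,t}-z_t(\nu_r(0,u))\}\to D_th$ almost surely, and the left side is bounded by $KG_t$. Hence
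\[
z_{n,t}=n^{-1/2}D_th+(\Psi_t(un^{-1/3})',0)'+o_{L^2}(n^{-1/2}).
\]
The sum over $t$ of the products of the two main terms is negligible. Indeed, by H\"older's inequality and Lemma~\ref{l:near}(i), its $L^1$ norm is at most
\[
K\sqrt n\,\|G_t\|_3\,\|\Psi_t(un^{-1/3})\|_{3/2}=O(n^{1/2-5/9}).
\]
The ergodic theorem and Lemma~\ref{l:near}(ii) therefore give the limits of the quadratic term and of the conditional covariances of $\sum_t\xi_t'z_{n,t}$.

The conditional Lindeberg condition holds because the $\xi_t$ are iid and square integrable, $\max_{t\le n}F_t\to0$ in probability, and $\sum_tF_t^2=O_\Pp(1)$. The martingale central limit theorem \citep[Corollary~3.1]{HH80} now yields, in $C(\mathcal K)$ for every $M$,
\begin{equation}\label{limit}
\mathcal L_n\Big(\theta_0+\frac h{\sqrt n},\frac u{n^{1/3}}\Big)\tol\Big\{\frac12h'Jh-h'J\mathcal Z\Big\}+\Big\{\frac12c_Ju^3-\sqrt{c_I}\,Z(u)\Big\},
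\end{equation}
with $\mathcal Z$ and $Z$ independent.

In the tied case, dominated convergence gives $z_{n,t}=n^{-1/2}\dot z_t(h,u)+o_{L^2}(n^{-1/2})$. If the ties are regular, the same argument shows, with $\lambda=(h',u)'$, that
\begin{equation}\label{limit2}
\mathcal L_n(\nu_0+\lambda/\sqrt n)\tol\tfrac12\lambda'\bar J\lambda-\lambda'\bar J\bar{\mathcal Z}.
\end{equation}
On the half-line $h=0$ the argument does not need regularity, since there $\dot z_t=u(S_t',0)'$. By Lemma~\ref{l:filter}(iii), these limits are unchanged when $l_t$ is replaced by $\tilde l_t$.

\subsubsection{Minimization of the limit}\label{ss:min}

Since $g_u(x)=ug_1(x/u)$, the process $Z$ is self-similar with index $3/2$. So
\[
X(s)=e^{-s}Z(e^{2s/3}),\qquad s\in\R,
\]
is a stationary Gaussian process with unit variance. Its paths are smooth, because $u\mapsto g_u$ is a smooth map from $(0,\infty)$ to $L^2(\R)$. The bound $g_v\le v\log2$ gives $\Gamma(1,v)/v^{3/2}\to0$ as $v\to\infty$. Hence the correlation of $X$ tends to $0$, and $X$ is ergodic.

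With $u=e^{2s/3}$ we have $2Z(u)-u^3=2e^sX(s)-e^{2s}$. Almost surely $X(s)=o(|s|)$, so this expression tends to $-\infty$ as $s\to\infty$ and to $0$ as $s\to-\infty$. By ergodicity $X(s)>1$ for some $s<0$, and the expression is positive there. Hence its maximum is attained and $0<U<\infty$.

A continuous Gaussian process on a $\sigma$-compact metric space, whose increments all have nonzero variance, almost surely has at most one maximizer \citep[Lemma~2.6]{KP90}. So $U$ is unique.

Substitute $u=(c_I/c_J^2)^{1/3}v$ in \eqref{limit}. By self-similarity, the second brace has the same law, as a process in $v$, as
\begin{equation}\label{scale}
-\frac{c_I}{2c_J}\{2Z(v)-v^3\}.
\end{equation}
The local criteria converge on compact sets, their minimizers are tight by \eqref{rate}, and the limits \eqref{limit} and \eqref{limit2} have unique minimizers. By the argmax theorem \citep[Theorem~3.2.2]{VW96}, the minimizers converge in law. In the untied case this gives
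\[
\big(\sqrt n(\hat\theta_n-\theta_0),\ n^{1/3}\hat T_n\big)\tol\big(\mathcal Z,\ (c_I/c_J^2)^{1/3}U\big),
\]
and Theorem~\ref{t:untied} follows because $U>0$. Theorem~\ref{t:tied} follows from \eqref{rate} and \eqref{limit2}.\fin

\subsection{Proof of Theorem~\ref{t:lr}}

The constrained and unconstrained minimizers are both tight in the local coordinates. So $\mathrm{LR}_n$ converges to the difference of the corresponding minima in \eqref{limit} or \eqref{limit2}. In the untied case, \eqref{scale} gives $\kappa\Lambda$ with $\kappa=c_I/(2c_J)$. For regular ties, minimizing over $h$ gives $\kappa\max(\mathcal N,0)^2$ with
\[
\kappa=\frac{(\bar J^{-1}\bar I\bar J^{-1})_{N+1,N+1}}{2(\bar J^{-1})_{N+1,N+1}}.
\]
The statements on $\kappa$ follow from $\Sigma\le2\bar\kappa\mathcal H$, which is an equality if $\eta_t$ is Gaussian or $m=1$.

We turn to \eqref{rice}. The event $\Lambda>z^2$ occurs if and only if $X(s)>z\cosh(s-\log z)$ for some $s$. By stationarity,
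\[
\Pp(\Lambda>z^2)=\Pp\{X(s)>z\cosh s\ \text{for some }s\}.
\]
Taking $s=0$ gives the lower bound.

If the event occurs and $X(0)<z$, then $X$ crosses the curve $z\cosh s$ upwards on $(0,\infty)$, or $X(-\,\cdot)$ does. These two processes have the same law. Let $\mu^2$ be the variance of the derivative of $X$, which is independent of $X$ at the same point. By Rice's formula \citep[Chapter~3]{AW09}, the expected number of upcrossings on $(0,\infty)$ is
\[
\int_0^\infty\varphi(z\cosh s)\,\E(\mu\mathcal N-z\sinh s)^+ds\le\varphi(z)\int_0^\infty\E(\mu\mathcal N-zs)^+ds=\frac{\mu^2\varphi(z)}{4z}.
\]
This proves the upper bound, and it remains to compute $\mu^2$.

The kernel of $X(s)$ is $u^{-1/2}g_1(x/u)/(\int g_1^2)^{1/2}$, with $u=e^{2s/3}$. Let $\dot g_1$ be the derivative of $g_1$. Differentiating the kernel at $s=0$ and integrating by parts, we find
\[
\mu^2=\frac49\,\frac{\int(g_1/2+x\dot g_1)^2}{\int g_1^2}=\frac49\Big(\frac{\int x^2\dot g_1^2}{\int g_1^2}-\frac14\Big).
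\]
Here $\int g_1^2=\zeta(3)/2$ and
\[
\int x^2\dot g_1^2=2\int_0^\infty\Big\{\frac{x^2}{1+e^x}-\frac{x^2e^x}{(1+e^x)^2}\Big\}dx=3\zeta(3)-\frac{\pi^2}3 .
\]
This gives the stated value.\fin

\subsection{Proof of Theorem~\ref{t:tv}}

First suppose that $(\eta_t)_{t\le0}$ is observed together with the sample. Its law does not depend on $T$. Given this sequence, the density of the sample under $T_n$ is the Gaussian likelihood at $(\theta_0,T_n)$, started from the initial values of the solution $x^{T_n}$. By Proposition~\ref{p:stat}, these initial values converge almost surely to those of the solution $x^0$, and their signs are the same.

The limit in Lemma~\ref{l:filter}(iii) is continuous, and it vanishes at $\nu_0$ when the true initial values are used. Under $T=0$, the log-likelihood ratio $\ell_n$ of the enlarged experiment is therefore
\[
\ell_n=-\tfrac12\mathcal L_n(\theta_0,T_n)+o(1).
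\]
By Subsection~\ref{ss:loc} and $\Sigma=2\mathcal H$, it converges in law to $\mathcal N(-v/4,v/2)$. The two sequences of laws are thus contiguous, and their total variation distance $\E(1-e^{\ell_n})^+$ tends to $2\Phi(\sqrt{v/8})-1$.

Discarding $(\eta_t)_{t\le0}$ cannot increase the distance. This gives the upper bound and settles the case $v=0$. For $v>0$, the event
\[
\sum_{t=1}^n\tilde l_t(\theta_0,T_n)<\sum_{t=1}^n\tilde l_t(\nu_0)
\]
depends on the sample only. By Lemma~\ref{l:filter}(iii) and contiguity, it differs from the optimal event $\ell_n>0$ by a set whose probability tends to $0$ under both laws. So the upper bound is attained in the limit.\fin

\begin{thebibliography}{99}\small

\bibitem[Akian et al.(1998)]{ABG98} Akian, M., Bapat, R. and Gaubert, S. (1998). Asymptotics of the Perron eigenvalue and eigenvector using max-algebra. \emph{C. R. Acad. Sci. Paris S\'er. I}, 327, 927--932.

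\bibitem[Andrews(1999)]{A99} Andrews, D. W. K. (1999). Estimation when a parameter is on a boundary. \emph{Econometrica}, 67, 1341--1383.

\bibitem[Aza\"{\i}s and Wschebor(2009)]{AW09} Aza\"{\i}s, J.-M. and Wschebor, M. (2009). \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley.

\bibitem[Baccelli et al.(1992)]{BCOQ92} Baccelli, F., Cohen, G., Olsder, G. J. and Quadrat, J.-P. (1992). \emph{Synchronization and Linearity}. Wiley.

\bibitem[Bollerslev(1986)]{B86} Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics}, 31, 307--327.

\bibitem[Bollerslev(1990)]{B90} Bollerslev, T. (1990). Modelling the coherence in short-run nominal exchange rates: a multivariate generalized ARCH model. \emph{Rev. Econom. Statist.}, 72, 498--505.

\bibitem[Boubacar Ma\"{\i}nassara et al.(2018)]{BKS} Boubacar Ma\"{\i}nassara, Y., Kadmiri, O. and Saussereau, B. (2018). Estimation of multivariate asymmetric power GARCH models. arXiv:1812.02061.

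\bibitem[Boubacar Ma\"{\i}nassara et al.(2024)]{BKS24} Boubacar Ma\"{\i}nassara, Y., Kadmiri, O. and Saussereau, B. (2024). Portmanteau test for a class of multivariate asymmetric power GARCH model. arXiv:2404.12685.

\bibitem[Chiu et al.(2002)]{CLR02} Chiu, G., Lockhart, R. and Routledge, R. (2002). Bent-cable asymptotics when the bend is missing. \emph{Statist. Probab. Lett.}, 59, 9--16.

\bibitem[Chiu et al.(2006)]{CLR06} Chiu, G., Lockhart, R. and Routledge, R. (2006). Bent-cable regression theory and applications. \emph{J. Amer. Statist. Assoc.}, 101, 542--553.

\bibitem[Davies(1977)]{D77} Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. \emph{Biometrika}, 64, 247--254.

\bibitem[Davis and Resnick(1989)]{DR89} Davis, R. A. and Resnick, S. I. (1989). Basic properties and prediction of max-ARMA processes. \emph{Adv. Appl. Probab.}, 21, 781--803.

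\bibitem[Ding et al.(1993)]{DGE93} Ding, Z., Granger, C. W. J. and Engle, R. F. (1993). A long memory property of stock market returns and a new model. \emph{J. Empirical Finance}, 1, 83--106.

\bibitem[Engle(1982)]{E82} Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica}, 50, 987--1007.

\bibitem[Francq and Zako\"{\i}an(2004)]{FZ04} Francq, C. and Zako\"{\i}an, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli}, 10, 605--637.

\bibitem[Francq and Zako\"{\i}an(2007)]{FZ07} Francq, C. and Zako\"{\i}an, J.-M. (2007). Quasi-maximum likelihood estimation in GARCH processes when some coefficients are equal to zero. \emph{Stochastic Process. Appl.}, 117, 1265--1284.

\bibitem[Francq and Zako\"{\i}an(2012)]{FZ12} Francq, C. and Zako\"{\i}an, J.-M. (2012). QML estimation of a class of multivariate asymmetric GARCH models. \emph{Econometric Theory}, 28, 179--206.

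\bibitem[Francq and Zako\"{\i}an(2013)]{FZ13} Francq, C. and Zako\"{\i}an, J.-M. (2013). Inference in nonstationary asymmetric GARCH models. \emph{Ann. Statist.}, 41, 1970--1998.

\bibitem[Hall and Heyde(1980)]{HH80} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Hamadeh and Zako\"{\i}an(2011)]{HZ11} Hamadeh, T. and Zako\"{\i}an, J.-M. (2011). Asymptotic properties of LS and QML estimators for a class of nonlinear GARCH processes. \emph{J. Statist. Plann. Inference}, 141, 488--507.

\bibitem[Higgins and Bera(1992)]{HB92} Higgins, M. L. and Bera, A. K. (1992). A class of nonlinear ARCH models. \emph{Internat. Econom. Rev.}, 33, 137--158.

\bibitem[Kim and Pollard(1990)]{KP90} Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.}, 18, 191--219.

\bibitem[Lu and Zhu(2026)]{LZ26} Lu, Y. and Zhu, F. (2026). Stationary unit roots and inference in softplus INGARCH models. arXiv:2610.19421.

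\bibitem[Pan et al.(2008)]{PWT08} Pan, J., Wang, H. and Tong, H. (2008). Estimation and tests for power-transformed and threshold GARCH models. \emph{J. Econometrics}, 142, 352--378.

\bibitem[Pinelis(1994)]{P94} Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1679--1706.

\bibitem[van der Vaart and Wellner(1996)]{VW96} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Zinn(1977)]{Z77} Zinn, J. (1977). A note on the central limit theorem in Banach spaces. \emph{Ann. Probab.}, 5, 283--286.

\end{thebibliography}
\end{document}
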